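# Minimax Optimal In-context Regression at Every Context Length: A Dyadic Dichotomy for Linear Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ching et al. (2026) showed that linear-attention transformers with $\Theta(\log n)$ parameters, chosen afresh for each context length $n$, attain the minimax rate $n^{-2\alpha/(2\alpha+d)}$ for $\alpha$-Hölder regression in $d$ dimensions. We determine when one transformer can do this for all $n$. For uniform covariates, it is possible if and only if $1/(2\alpha+d)$ is a dyadic rational. More precisely, each block supplies one binary digit of the bandwidth exponent, and neither width nor large weights can supply more. For Lipschitz functions, the minimax rate is therefore attainable in the plane, whereas on the line the best exponent at depth $L$ is $2/3-\Theta(2^{-L})$. The construction extracts its bandwidth from the sampling fluctuations of the prompt. The lower bound shows that these fluctuations generate only dyadic powers of $n$.

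## 1. Introduction

A transformer (Vaswani et al., 2017) accepts prompts of any length, so one set of weights defines an estimator for every sample size. In-context learning (ICL) relies on this. A tabular model such as that of Hollmann et al. (2025) is trained once and then applied to data sets of many sizes.

Nonparametric regression is a demanding test of such reuse, because the amount of smoothing must change with the sample size $n$. Consider a Lipschitz function on $[0,1]$. A kernel estimator should average the responses within distance about $n^{-1/3}$ of the query. A transformer built for a particular $n$ can store this number in a weight, but a transformer meant for all $n$ must compute it. With linear attention and ReLU layers it can add, multiply and compare, but it has no operation for division or roots. We show that it can nevertheless obtain reciprocals and square roots from a random prompt, but not the required cube root.

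### 1.1 Related Work

Minimax theory for nonparametric ICL includes the basis expansions of Kim et al. (2024) and the kernel smoothers of Shen et al. (2025). Seo and Kim (2026) treat mixtures of manifolds with logarithmic depth and polynomial width. Anato et al. (2026) obtain spatial adaptation with ten softmax blocks, whose widths and weights grow polynomially in $n$. In each of these results the network depends on $n$.

Less is known for fixed weights. Nagler (2023) shows that a fixed one-layer softmax transformer has vanishing variance, and explains why a lack of localisation obstructs vanishing bias. Abedsoltan et al. (2024) relate a simplified attention model to the Hilbert kernel smoother, which is consistent without a bandwidth. Neither work determines the attainable minimax rates.

Our starting point is Ching et al. (2026), whose architecture and sampling model we use. Their transformer approximates a local polynomial estimator with $\Theta(\log n)$ blocks of constant width and weights of size $O(n^2)$. They observe that the parametrisation of the architecture does not involve $n$, and their experiments use one network for several values of $n$. Their construction, however, has the inverse bandwidth $n^{1/(2\alpha+d)}$ among its weights.

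### 1.2 Contribution

The strongest possible improvement of their size bound would remove $n$ from both the architecture and the weights. We prove that, for uniform covariates, this can be done exactly when $1/(2\alpha+d)$ has a finite binary expansion. We also give upper and lower bounds on the loss in the rate exponent at each depth. They match up to constant factors and a constant number of blocks.

The construction (Theorem 3.1) applies to every smooth positive design density. The lower bound (Theorem 3.2) holds for all widths and all real weights, in exact arithmetic. Its main ingredient is a restriction on the orders of magnitude that a transformer can compute from a random sample, which remains valid under arbitrary cancellation.

### 1.3 Overview

Section 2 fixes the model, Section 3 states the results and Section 4 explains the arguments. Appendix A builds the components of the transformer. Appendices B and C analyse what an arbitrary transformer can learn from its prompt, and Appendix D completes the proofs.

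### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=x\vee0$, and $|T|$ for the volume of a set $T$. We use standard multi-index notation, and $a\asymp b$ means $a=\Theta(b)$. A sequence is $O_P(1)$ if it is tight, and $o_P(1)$ if it tends to zero in probability. Set $\mathrm{Po}(N;\lambda)=e^{-\lambda}\lambda^N/N!$.

**Definition 1.1 (Hölder ball).** Let $\underline\alpha=\lceil\alpha\rceil-1$. The class $\mathcal H(d,\alpha,M)$ consists of the $\underline\alpha$-times differentiable $g:[0,1]^d\to[-M,M]$ with $|\partial_\nu g(x)-\partial_\nu g(x')|\le M\|x-x'\|_2^{\alpha-\underline\alpha}$ whenever $|\nu|=\underline\alpha$.

The optimal bandwidth exponent, the minimax exponent and the dyadic approximation error are
$$\gamma_*=\frac1{2\alpha+d},\qquad \rho_*=\frac{2\alpha}{2\alpha+d},\qquad \Delta_L=\operatorname{dist}(\gamma_*,2^{-L}\mathbb Z).$$

## 2. Problem Set-up

### 2.1 Data Generating Mechanism

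Let $(X_i,\varepsilon_i)_{i\in[n+1]}$ be i.i.d. in $[0,1]^d\times[-1,1]$, where $X_i$ has density $f_X$ and $\mathbb E(\varepsilon_i\mid X_i)=0$. The responses are $Y_i=m(X_i)+\varepsilon_i$ with $m\in\mathcal H(d,\alpha,M)$. The prompt consists of $\mathcal D_n=(X_i,Y_i)_{i\in[n]}$ and the query $X_{n+1}$.

### 2.2 Worst-case Risk

For a given design density $f_X$ and a predictor $f$, define
$$\mathcal R_n(f)=\sup\ \mathbb E\big[\{f(\mathcal D_n,X_{n+1})-m(X_{n+1})\}^2\big].$$
The supremum is over $m\in\mathcal H(d,\alpha,M)$ and the conditional laws of the errors allowed above. This is the excess population risk of Ching et al. (2026), maximised over their task and error distributions. Their approximating transformer does not depend on these distributions, and satisfies $\mathcal R_n=O(n^{-\rho_*})$. No estimator has a better rate (Stone, 1982).

### 2.3 Transformer Class

The prompt is embedded as a matrix $Z\in\mathbb R^{(n+1)\times d_{\rm e}}$. Row $i\le n$ is $(X_i^\top,Y_i,0,\dots,0)$, and the last row is $(X_{n+1}^\top,0,\dots,0,1)$. A block applies the attention layer
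$$Z\mapsto Z+ZQ(ZK)^\top ZV,\qquad Q,K,V\in\mathbb R^{d_{\rm e}\times d_{\rm e}},$$
and then applies the feed-forward (FFN) map $z\mapsto z+W_2\operatorname{ReLU}(W_1z+b_1)+b_2$ to each row. The prediction is entry $(n+1,d+1)$ of the final matrix, truncated to $[-M,M]$.

**Definition 2.1.** The class $\mathcal F_L$ contains all such predictors with $L$ blocks, any finite embedding dimension and FFN width, and any real weights.

Each $f\in\mathcal F_L$ acts on prompts of every length with the same weights.

## 3. Main Results

We begin with the construction.

**Theorem 3.1.** *Suppose that $f_X\in\mathcal H(d,\alpha\vee1,C_X)$ and $f_X\ge c_X>0$. There exists $L_0\in\mathbb N$, depending only on $d$ and $\alpha$, with the following property. For every $L\ge L_0$ there are $f\in\mathcal F_L$ and $C>0$ such that*
$$\mathcal R_n(f)\le C\,n^{-\rho_*+(2\alpha\vee d)\Delta_{L-L_0}}\qquad\text{for all }n\in\mathbb N .$$

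When $\gamma_*$ is dyadic, one network of constant size is thus minimax optimal at every context length. Our second theorem shows that the dyadic approximation error cannot be removed.

**Theorem 3.2.** *Suppose that $f_X\equiv1$. For every $L\in\mathbb N$, $f\in\mathcal F_L$ and $\epsilon>0$,*
$$\mathcal R_n(f)=\Omega\Big(n^{-\rho_*+\frac{2\alpha}{2\alpha+d+1}\Delta_L-\epsilon}\Big).$$

Let $\rho_L$ be the supremum of those $\rho$ for which some $f\in\mathcal F_L$ has $\mathcal R_n(f)=O(n^{-\rho})$.

**Corollary 3.3.** *Suppose that $f_X\equiv1$.*

*(a) A single transformer can satisfy $\mathcal R_n(f)=O(n^{-2\alpha/(2\alpha+d)})$ if and only if $1/(2\alpha+d)$ is a dyadic rational.*

*(b) For all $L\ge L_0$,*
$$\frac{2\alpha}{2\alpha+d+1}\,\Delta_L\le\rho_*-\rho_L\le(2\alpha\vee d)\,\Delta_{L-L_0}.$$
*In particular, $\rho_*-\rho_L=\Theta(2^{-L})$ when $\gamma_*$ is rational but not dyadic.*

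If $2\alpha+d$ is an integer, the condition in (a) says that it is a power of two. For Lipschitz functions it holds in dimensions $2,6,14,\dots$ and in no others. It fails for $\alpha=d=3$, the values in the experiments of Ching et al. (2026). In each dimension, the smoothness levels for which it holds form a countable dense set.

Theorem 3.2 applies to every choice of weights, so it covers every method of pretraining. Its proof also applies unchanged with several attention heads, and with weights that are fixed rational functions of $n$. Hence neither normalising attention by $1/n$ nor multiplying weights by $n^2$ removes the obstruction.

Theorem 3.1 asserts existence and makes no claim about training. It assumes a smooth design density, which Ching et al. (2026) do not need. A bounded number of its weights depend on that density.

## 4. Proof Sketches

For Theorem 3.1, sum a mean-zero function of the covariates that is supported on a slab of width $1/a$. The central limit theorem gives a number of size $\sqrt{n/a}$, which can serve as the next value of $a$. Each block therefore halves an exponent, and a binary choice of multiplier at each block steers the recursion to any desired dyadic exponent. A median over several independent recursions controls the tails. Division comes from the law of large numbers. For instance, $\sum_i(1-aX_{i,1})_+$ is approximately proportional to $n/a$, and a product of three such sums approximates $1/a$. These two devices suffice to compute a kernel estimator.

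For Theorem 3.2, take binary responses and first let $m=0$. The transformer sees the sample through the moments of degree at most two on boundedly many adaptively chosen simplices. In suitable coordinates, each new moment is a known mean plus a known standard deviation times a fluctuation. The fluctuation is unlikely to lie near the zero set of any given polynomial. Consequently, a polynomial in the moments has the size of its largest coefficient, and the only new orders of magnitude come from the square roots in the standard deviations. After $L$ blocks, every simplex has thickness of order $n^{-e}$ with $e\in2^{-L}\mathbb Z$. This is a probabilistic analogue of the Gauss extension of a valuation (Engler and Prestel, 2005).

We then use the usual bumps with random signs (Tsybakov, 2009), with a width slightly larger than $n^{-\gamma_*}$ and with vanishing moments. A much thicker simplex is affected only by the bumps on its boundary. A much thinner one meets too little of each bump. So although a kernel estimator can recover these bumps, the transformer cannot distinguish them from $m=0$.

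## 5. Summary

For uniform covariates, the dependence on $n$ in the construction of Ching et al. (2026) can be removed exactly when the optimal bandwidth exponent is dyadic. Otherwise every fixed linear-attention transformer loses a power of $n$, although this power can be made exponentially small in the depth. It remains open what a fixed transformer can achieve when the design density is rough or varies between tasks. We also do not know whether training on a range of context lengths finds the mechanism used here.

## A. Transformer Construction

We work under the assumptions of Theorem 3.1, with $n$ sufficiently large. Constants do not depend on $n$, $m$, the error law or the query. We use the standard fact that the derivatives of order at most $\underline\alpha$ are uniformly bounded on $\mathcal H(d,\alpha,M)$. In particular, $f_X$ is Lipschitz. Let $U_i$ be the first coordinate of $X_i$. Its density $f_U$ is Lipschitz and bounded away from zero.

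### A.1 Elementary Operations

Regard the state as a list of columns in $\mathbb R^{n+1}$, and call a constant column a *scalar*. Let $\iota$ be the last column of the embedding, which indicates the query. We take the widths large enough that every result can be written to an unused zero column. A layer with zero weights is the identity.

**Lemma A.1.** *One FFN layer can write any finite collection of one-hidden-layer ReLU functions of the rows. Given stored columns $q_r,k_r,v$, one attention layer can write $\sum_rq_r\langle k_r,v\rangle$. A bounded number of blocks can write the scalar $v_{n+1}$, the product of a column and a scalar, or the scalar $\sum_{i\le n}u_iv_i$.*

*Proof.* The first claim is the definition, and it provides the column $\mathbf 1$ and all linear combinations of columns. For the second, let the non-zero columns of $ZQ$ and $ZK$ be the $q_r$ and the $k_r$, and let $ZV$ contain only $v$, in the target position. For the third, use $\mathbf 1\langle\iota,v\rangle$, $q\langle\iota,s\mathbf 1\rangle$ and $\langle u,v\rangle-u_{n+1}v_{n+1}$. ∎

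All sums over $i$ below run over $[n]$.

**Lemma A.2.** *Let $b,s\ge0$. Suppose that functions $g_a$, $a\in[1,n]$, satisfy $|g_a|\le C_0a^{-b}$, $\mathbb P\{g_a(X_1)\ne0\}\le C_0a^{-s}$ and $|g_a-g_{a'}|\le C_0|a-a'|$. With probability $1-O(1/n)$, for all $a$ with $na^{-s}\ge\log n$,*
$$\Big|\sum_ig_a(X_i)-n\,\mathbb Eg_a(X_1)\Big|\le Ca^{-b}\sqrt{na^{-s}\log n}.$$

*Proof.* Apply Bernstein's inequality and a union bound on a grid of mesh $n^{-b-1}$. Between grid points the left-hand side changes by at most $2C_0n^{-b}\le2C_0a^{-b}$. ∎

### A.2 Division

Given a scalar $a$, Lemma A.1 computes
$$H(a)=2\sum_i(1-aU_i)_+,\qquad J(a)=3\sum_iU_i\{U_i\wedge(1-aU_i)_+\}$$
in a bounded number of blocks.

**Lemma A.3.** *Let $\tau\in(0,1/2)$. There is a map $\operatorname{Inv}$ on scalars, computed from the covariates in a number of blocks depending only on $\tau$, with the following property. With probability $1-O(1/n)$, uniformly over $a\in[n^\tau,n^{1-\tau}]$,*
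$$H(a)\asymp n/a\qquad\text{and}\qquad a\operatorname{Inv}(a)=1+O(1/n).$$

*Proof.* Put $\bar n=nf_U(0)$. The function $u\{u\wedge(1-au)_+\}$ equals $u^2$ on $[0,1/(a+1)]$, lies in $[0,u^2]$ up to $1/a$, and vanishes afterwards. Since $f_U$ is Lipschitz, $\mathbb EH(a)$ and $\mathbb EJ(a)$ equal $\bar n/a$ and $\bar n/a^3$ up to factors $1+O(1/a)$.

Apply Lemma A.2 with $s=1$ and $b\in\{0,2\}$. With probability $1-O(1/n)$, uniformly over $a\in[n^{\tau/2},n^{1-\tau/2}]$,
$$H(a)=\frac{\bar n}{a}\{1+O(n^{-\tau/5})\},\qquad J(a)=\frac{\bar n}{a^3}\{1+O(n^{-\tau/5})\}.$$
If $a\in[n^\tau,n^{1-\tau}]$, then both $a$ and $H(a)$ lie in this range, so
$$I:=H(a)\,J(a)\,J(H(a))=a^{-1}\{1+O(n^{-\tau/5})\}.$$
The Newton step $I\mapsto I(2-aI)$ squares $1-aI$. Apply it $\lceil\log_2(5/\tau)\rceil$ times. ∎

### A.3 Dyadic Powers of the Context Length

**Lemma A.4.** *Let $t\in(0,1)\cap2^{-k}\mathbb Z$ and let $R$ be odd. There is a transformer with at most $k+L_1$ blocks, where $L_1$ depends only on $R$, that computes from the covariates a scalar $\bar S\ge0$ with the following property. The variable $\zeta=\log\bar S-\frac{1+t}8\log n$ satisfies*
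$$\mathbb P(|\zeta|>12s)\le C(e^{-Rs/2}+1/n)\qquad\text{for }0\le s\le(\log n)/200 .$$

*Proof.* **Exponents.** We may assume that $t$ has denominator exactly $2^k$. Set $t_k=t$. Let $t_{j-1}=1-2t_j$ if $t_j\le1/2$, and $t_{j-1}=2-2t_j$ otherwise. Each step halves the denominator, so $t_1=1/2$ and $t_0=0$. Put $e_1=1/2$, $e_2=1/4$ and $e_{j+3}=(1+t_j)/8$ for $0\le j\le k$. Then $e_j\in[1/8,1/4]$ for $j\ge2$. For $3\le j\le k+2$ there is $p_j\in\{3,4\}$ with
$$1-2e_{j+1}=e_j+p_j/8 .$$

**The recursion.** Choose disjoint closed intervals $I_{j,r}\subset(0,1)$ of positive length, for $j\in[k+3]$ and $r\in[R]$. Let $g_{j,r}(u)=\operatorname{dist}(u,\mathbb R\setminus I_{j,r})$. Let $\psi$ and $\psi_1,\dots,\psi_R$ be non-zero continuous piecewise linear functions such that:

- $\psi$ is even and supported on $[-1,1]$, with $\psi(0)=0$ and $\int_0^1\psi=0$;
- $\psi_r$ is supported on $I_{1,r}$, with $\int\psi_rf_U=0$.

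The choice of the $\psi_r$ is the only place where the weights depend on $f_X$. For each $r$, which we suppress, define $S_1=\sum_i\psi_r(U_i)$ and $S_j=\sum_i\psi(a_jg_j(U_i))$ for $j\ge2$, where
$$a_1=1,\qquad a_2=S_1,\qquad a_3=S_1S_2,\qquad a_{j+1}=|S_3|^{p_j}S_j\quad(j\ge3).$$
Let $\bar S$ be the median of $|S_{k+3,1}|,\dots,|S_{k+3,R}|$.

**Depth.** Write $U$ for the first column of the embedding, and $v_j=\sum_r\psi(a_{j,r}g_{j,r}(U))$. A number of blocks depending only on $R$ computes $v_3$, the scalars $|S_{3,r}|^p$ and the columns $|S_{3,r}|^pU$, for $p\in\{3,4\}$. By positive homogeneity of ReLU, one FFN layer then writes all the columns $q_{j,r}=|S_{3,r}|^{p_j}g_{j+1,r}(U)$. Two more write all the columns $k_{j,r}=(\chi_{j,r}(U)-\iota)_+$. Here $\chi_{j,r}:\mathbb R\to[0,1]$ is continuous and piecewise linear, equals one on $I_{j,r}$, and vanishes on the other intervals.

Now $\langle k_{j,r},v_j\rangle=S_{j,r}$. So, given $v_j$, one attention layer writes
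$$\sum_rq_{j,r}\langle k_{j,r},v_j\rangle=\sum_ra_{j+1,r}\,g_{j+1,r}(U).$$
The FFN layer of the same block applies $\psi$. This gives $v_{j+1}$, because the intervals are disjoint and $\psi(0)=0$. After $k$ such blocks we have $v_{k+3}$. Reading off the $R$ sums and sorting their absolute values takes a number of blocks depending only on $R$.

**Tails.** Condition on which interval, if any, contains each $U_i$. With probability $1-O(1/n)$ every interval contains $\Theta(n)$ points, and we assume this. Points in different intervals are now independent, so the $R$ recursions are independent.

Fix $r$ and $j\ge2$. Condition also on $S_1,\dots,S_{j-1}$, and suppose that $n^{3/8}\le|a_j|\le n^{7/8}$. Then $S_j$ is a sum of $\Theta(n)$ bounded i.i.d. terms with variance $\Theta(1/|a_j|)$. Each has mean $O(a_j^{-2})$, because $f_U$ is Lipschitz and $\int_0^1\psi=0$. The mean of $S_j$ is therefore $O(\sqrt{n/|a_j|})$.

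Put $\eta_j=\log|S_j|-\frac12\log(n/|a_j|)$. Chebyshev's inequality and the Berry–Esseen theorem bound the conditional probability of $|\eta_j|>s$ by
$$C(e^{-s}+n^{-1/16})\le C'e^{-s}.$$
The same bound holds for $j=1$, since $S_1$ has mean zero.

Put $\zeta_j=\log|S_j|-e_j\log n$ and $\beta_j=\log|a_j|-(1-2e_j)\log n$. Then $\zeta_j=\eta_j-\beta_j/2$, and
$$\beta_1=0,\qquad\beta_2=\zeta_1,\qquad\beta_3=\zeta_1+\zeta_2,\qquad\beta_{j+1}=p_j\zeta_3+\zeta_j\quad(j\ge3).$$
As long as $|\eta_1|,\dots,|\eta_j|\le s$, induction gives $|\zeta_j|\le5s/2$ for $j\le3$, and $|\zeta_j|\le12s$ and $|\beta_{j+1}|\le22s$ for every $j$. Since $22s\le(\log n)/8$ and $1-2e_{j+1}\in[1/2,3/4]$, the next value $|a_{j+1}|$ lies in the required range.

Thus each recursion has $|\zeta_{k+3}|>12s$ with conditional probability at most $Ce^{-s}$. The median can deviate by this much only if more than $R/2$ of the recursions do. ∎

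## B. Sample Moments on a Simplex

In Appendices B and C the covariates are uniform and the responses lie in $\{\pm1/2\}$. For $\|m\|_\infty\le1/16$, let $\mathbb P_m$ be the law under which the examples have density
$$\pi_m(x,y)=\tfrac12\{1+4y\,m(x)\}.$$
Then $\mathbb E(Y\mid X)=m(X)$ and $|Y-m(X)|\le1$, as Section 2.1 requires.

### B.1 Density Bounds

Let $\phi(x)\in\mathbb R^D$ list the monomials of degrees one and two, so $D=d(d+3)/2$. Put $N_0=2D+1$ and $N_*=2N_0+1$. Let $V$ be uniform on the standard simplex $T_0\subset\mathbb R^d$.

**Lemma B.1.** *Let $g:T_0\to[-1/2,1/2]$ be measurable with $\mathbb Eg(V)=0$. Let $V_1,V_2,\dots$ be i.i.d. with density $1+g$ relative to the law of $V$. For $N\ge N_*$, the sum $\sum_{i\le N}\phi(V_i)$ has a continuous density $p_N^g$. With $p_N=p_N^0$ and $C$ depending only on $d$,*
$$\|p_N\|_\infty\le CN^{-D/2},\qquad\|p_N^g-p_N\|_\infty\le CN^{-D/2}\big\{\sqrt N\,\|\mathbb E[g(V)\phi(V)]\|_2+\|g\|_\infty\big\}.$$

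*Proof.* Let $\varphi_g$ be the characteristic function of $\phi(V_1)$. Some partial derivative of $u\mapsto t^\top\phi(u)$ is an affine function with a coefficient of size at least $c\|t\|_2$. It is smaller than $\|t\|_2^{1/2}$ in absolute value on a subset of $T_0$ of volume $O(\|t\|_2^{-1/2})$. The rest of $T_0$ meets each line in that coordinate direction in at most two intervals, on which the derivative is monotone. Integration by parts on these intervals (van der Corput's lemma) gives $|\varphi_0(t)|\le C\|t\|_2^{-1/2}$.

Hence $\varphi_0^{N_0}$ is integrable, and the $N_0$-fold sum has a bounded density when $g=0$. For general $g$, its density is at most $(3/2)^{N_0}$ times as large. Plancherel's theorem gives $\int|\varphi_g|^{2N_0}\le C$.

The covariance of $\phi(V)$ is non-singular, and $t^\top\phi(V)$ has no atoms for $t\neq0$. With the decay above, this yields $|\varphi_0(t)|\le1-c(\|t\|_2^2\wedge1)$. Since $1+g\ge1/2$,
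$$|\varphi_g(t)|\le\tfrac12(1+|\varphi_0(t)|)\le e^{-c'(\|t\|_2^2\wedge1)}.$$
Also $|\varphi_g-\varphi_0|\le\|g\|_\infty$, and Taylor's theorem gives
$$|\varphi_g(t)-\varphi_0(t)|\le\|t\|_2\,\|\mathbb E[g(V)\phi(V)]\|_2+C\|t\|_2^2\|g\|_\infty .$$
Now use Fourier inversion and $|\varphi_g^N-\varphi_0^N|\le N|\varphi_g-\varphi_0|(|\varphi_g|\vee|\varphi_0|)^{N-1}$. Gaussian integrals over $\|t\|_2\le1$ give the two stated bounds. The region $\|t\|_2>1$ adds at most $Ce^{-c'N}$ and $CNe^{-c'N}\|g\|_\infty$, respectively. ∎

### B.2 Cells and Their Records

A *cell* is a set $A=T\times\{y\}$, where $y\in\{\pm1/2\}$ and the Borel set $T\subseteq[0,1]^d$ lies between the interior and the closure of a non-degenerate simplex. An ordering of the vertices determines an affine bijection $\Psi_A(u)=v_A+M_Au$ from $T_0$ to this simplex. Define
$$\lambda_A=\frac{n|T|}2,\qquad g_A=4y\,m\circ\Psi_A,\qquad\bar g_A=\mathbb Eg_A(V),\qquad\tilde g_A=\frac{g_A-\bar g_A}{1+\bar g_A}.$$

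Let $N_A$ be the number of examples in $A$. Let $S_A$ and $\tilde S_A$ be the sums of $\phi(X_i)$ and of $\phi(\Psi_A^{-1}X_i)$ over these examples. Then $(N_A,S_A)$ is linear in $(N_A,\tilde S_A)$, with coefficients polynomial in the vertices. For fixed $N_A$, the map $\tilde S_A\mapsto S_A$ has Jacobian
$$|\det M_A|^{d+2}=(2\,d!\,\lambda_A/n)^{d+2},$$
since the first moments contribute one power of the determinant and the second moments contribute $d+1$.

Given a fixed threshold that is at least $N_*$, call $A$ *heavy* if $N_A$ reaches the threshold, and *light* otherwise. The *record* of a heavy cell is $(N_A,S_A)$. The record of a light cell is $N_A$ together with the list of its covariates.

Suppose that the sample is replaced by a Poisson process of intensity $n\pi_m$, listed in random order. Relative to counting and Lebesgue measure, the record of a fixed cell then has density
$$q_A^m(N,s)=\mathrm{Po}\big(N;\lambda_A(1+\bar g_A)\big)\,(2\,d!\,\lambda_A/n)^{-(d+2)}\,p_N^{\tilde g_A}(\tilde s)\tag{1}$$
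in the heavy case, where $\tilde s$ corresponds to $s$, and
$$q_A^m(N,x_1,\dots,x_N)=e^{-\lambda_A(1+\bar g_A)}\frac{n^N}{N!}\prod_{i\le N}\pi_m(x_i,y)1_T(x_i)\tag{2}$$
in the light case. We write $q_A=q_A^0$ and call the corresponding law the *Poisson law* of $A$.

The next lemma lets us use (1) for cells that depend on the data. Fix a simplex $T^*$ whose interior contains $[0,1]^d$. By Lemma B.1, for $N\ge N_*$ we can disintegrate Lebesgue measure on $(T^*)^N$ as $\int\mu_{N,s}\,ds$, with $\mu_{N,s}$ concentrated on $\{\sum_i\phi(x_i)=s\}$.

**Lemma B.2.** *Fix $m$ and $N\ge N_*$. For almost every $s$, simultaneously for all cells $A$, the right-hand side of (1) equals*
$$e^{-\lambda_A(1+\bar g_A)}\frac{n^N}{N!}\int_{T^N}\prod_{i\le N}\pi_m(x_i,y)\,d\mu_{N,s}.$$

*Proof.* Fix $y$, and extend $m$ by zero. For a simplex $T\subseteq T^*$, let $\varrho_T$ be the image of $\pi_m(x,y)1_T(x)\,dx$ under $\phi$. Let $h_T$ be the continuous density of its $N$-fold convolution. The claim is that the integral equals $h_T(s)$. This holds almost everywhere for each fixed $T$. It therefore holds, outside one null set, for all simplices with rational vertices.

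Each $\varrho_T$ is dominated by the image of Lebesgue measure on $T^*$. As in Lemma B.1, $\int|\hat\varrho_T|^{N-1}$ is thus bounded uniformly in $T$. Fourier inversion gives $\|h_T-h_{T'}\|_\infty\le C_N|T\triangle T'|$. The integral is monotone in $T$, so approximating $T$ from inside and outside by rational simplices proves the claim. ∎

For a heavy cell, we measure how typical its record is by
$$\theta_A=\frac{q_A(N_A,S_A)}{\bar q(N_A)},\qquad\bar q(N)=(n/N)^{d+2}N^{-(D+1)/2}.$$
Writing $N=N_A$ and $\lambda=\lambda_A$, equation (1) gives $\theta_A=(2\,d!)^{-(d+2)}\theta_A'\theta_A''$, where
$$\theta_A'=(N/\lambda)^{d+2}\sqrt N\,\mathrm{Po}(N;\lambda),\qquad\theta_A''=N^{D/2}p_N(\tilde S_A).$$

**Lemma B.3.** *The following hold uniformly over $n$ and $A$.*

*(a) The quantities $\theta_A'$, $\theta_A''$ and $\theta_A$ are bounded above.*

*(b) If $\theta_A\ge\delta>0$, then $|N-\lambda|\le C_\delta\sqrt N$ and $N\le C_\delta\lambda$.*

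*(c) Under the Poisson law, the probability that $A$ is heavy and $\theta_A\le\delta$ tends to zero as $\delta\to0$.*

*Proof.* Lemma B.1 bounds $\theta''_A$. Put $N'=N-d-2\ge N/2$. By Stirling's bound and $\log x\le2(\sqrt x-1)$,
$$\theta_A'\le2^{d+2}\sqrt N\,\mathrm{Po}(N';\lambda)\le C\exp\{-(\sqrt\lambda-\sqrt{N'})^2\}.$$
This proves (a).

If $\theta_A\ge\delta$, it also gives $|\sqrt\lambda-\sqrt N|\le C_\delta$. This proves the first part of (b), and the second when $\lambda\ge1$. When $\lambda<1$, it shows that $N\le C_\delta$. Then $\mathrm{Po}(N';\lambda)\le\lambda$ forces $\lambda\ge1/C_\delta$, which completes (b).

For (c), let $K\ge1$. With probability at least $1-K^{-2}$ we have $|N-\lambda|\le K\sqrt\lambda$. At most $2K\sqrt\lambda+1$ integers satisfy this inequality, and the positive ones satisfy $\lambda\vee1\le(2+K^2)N$. Each of these with $\theta_A'\le\delta$ has probability at most $C_K\delta/\sqrt{\lambda\vee1}$. Hence
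$$\mathbb P(A\text{ heavy},\ \theta_A'\le\delta)\le K^{-2}+C_K\delta.$$
Given $N\ge N_*$, the sum $\tilde S_A$ lies within $K\sqrt N$ of its mean with probability at least $1-CK^{-2}$. Therefore
$$\mathbb P(\theta_A''\le\delta\mid N)\le CK^{-2}+CK^D\delta.\tag{3}$$
Let $\delta\to0$ and then $K\to\infty$. ∎

## C. Scales Computed by a Transformer

Fix $f\in\mathcal F_L$. Constants may now depend on $f$. Call a Borel function *piecewise rational* if at every point it agrees with a member of a fixed finite list of rational functions. The list may not depend on $n$.

### C.1 A Tree of Cells

Let $G_\ell=Z^\top Z$, where $Z$ is the state after $\ell$ blocks. The next attention layer multiplies every row by $I+QK^\top G_\ell V$. So, after $\ell$ blocks, row $i\le n$ equals $z_\ell(X_i,Y_i)$, where $z_\ell$ is a ReLU network of fixed architecture with weights polynomial in $G_0,\dots,G_{\ell-1}$. The query row has a similar description.

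For each unit, each activation pattern and each $y\in\{\pm1/2\}$, the pre-activation is affine in $x$, with coefficients polynomial in $G_0,\dots,G_{\ell-1}$. The non-constant functions among these define boundedly many hyperplanes. On each open region of this arrangement the activation pattern is constant, so $z_\ell(\cdot,y)$ is affine on its closure. Any simplex can be cut along these hyperplanes, and the pieces can be triangulated without new vertices. This gives at most $r$ simplices, where $r$ depends only on the architecture.

We now build a tree of cells.

- Level $0$ is a fixed partition of $[0,1]^d\times\{\pm1/2\}$ into cells.
- A cell at level $\ell$ is heavy if $N_A\ge N_*r^{L-\ell}$.
- Light cells are not divided. Their covariates are listed in order of appearance.
- For $\ell<L$, each heavy cell at level $\ell$ is partitioned as above into at most $r$ children, on each of which $z_{\ell+1}$ is affine. Triangulations and boundary points are assigned by a fixed Borel rule.

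Let $\xi_\ell$ list $n$, $X_{n+1}$, the shape of the tree up to level $\ell$, and the records up to that level. We code the shape by a bounded integer and pad $\xi_\ell$ with zeros to a fixed length.

By induction, $G_\ell$ is piecewise rational in $\xi_\ell$. Indeed, a heavy cell at level $\ell$ contributes to $G_\ell$ only through $(N_A,S_A)$, and all other examples are listed individually. Cramer's rule then shows that the vertices at level $\ell+1$ are piecewise rational in $\xi_\ell$. In particular, the prediction is a function of $\xi_L$. Since $n$ is a coordinate of $\xi_\ell$, these conclusions also hold for the variants mentioned in Section 3.

**Lemma C.1.** *Under $\mathbb P_m$ and given $X_{n+1}$, the shape and the leaf records of the tree up to level $\ell$ have density*
$$n!\,e^nn^{-n}\prod_{\text{leaves }A}q_A^m$$
*on the set of consistent values. Here $q_A^m$ is evaluated at the record of $A$. Consistency means that the counts sum to $n$ and that the records reproduce the shape under the rules above.*

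*Proof.* Fix a shape and an allocation of the indices $[n]$ to its leaves. For any data set, compute leaf records according to this allocation. They determine the records of all ancestors by summation, and hence determine candidate cells. By induction on the level, the true tree has this shape and allocation if and only if the records are consistent and every example lies in its allocated candidate cell.

Integrate $\prod_i\pi_m(x_i,y_i)$ over this event, using $\int\mu_{N,s}\,ds$ for the covariates of each heavy leaf. Once all records are fixed, so are the candidate cells, and the remaining integral factorises over the leaves. Lemma B.2 identifies the factors even though the cells depend on the records. Finally, there are $n!/\prod_AN_A!$ allocations with given counts, and $\sum_A\lambda_A(1+\bar g_A)=n$. ∎

### C.2 Dyadic Orders of Magnitude

Random variables below are indexed by $n$, which we usually suppress.

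**Definition C.2.** A sequence of real random variables $F$ is *$j$-dyadic* if
$$\operatorname{dist}\big(\log|F|,\ (2^{-j}\log n)\,\mathbb Z\big)=O_P(1),$$
where the distance is taken to be zero when $F=0$. A sequence of random vectors is *$j$-regular* if every fixed real polynomial in its coordinates is $j$-dyadic.

Products and quotients of $j$-dyadic sequences are $j$-dyadic. So is any random selection from finitely many of them. Hence every piecewise rational function of a $j$-regular vector is $j$-dyadic. If $F$ is $j$-dyadic, then $F$ and $|F|^{1/2}$ are $(j+1)$-dyadic.

Sums need a separate argument because of cancellation. Write $\|P\|$ for the largest absolute coefficient of a polynomial $P$.

**Lemma C.3.** *Suppose that random vectors $W_\lambda$ converge in law, as $\lambda\to\infty$, to a vector $W$ with a Lebesgue density. For every $k$ and $\epsilon>0$ there is $K$ such that, for all $\lambda\ge K$ and all polynomials $P$ of degree at most $k$,*
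$$\mathbb P\big(\|P\|/K\le|P(W_\lambda)|\le K\|P\|\big)\ge1-\epsilon .$$

*Proof.* Otherwise there are $\lambda_j\to\infty$ and polynomials with $\|P_j\|=1$ that violate the bound with $K=j$. Along a subsequence, $P_j\to P\ne0$. Then $P_j(W_{\lambda_j})$ converges in law to $P(W)$, which is almost surely finite and non-zero. This is a contradiction. ∎

**Lemma C.4.** *Let $\xi$ be $j$-regular, with $n$ among its coordinates. Let $A$ be a cell whose vertices are piecewise rational in $\xi$, and suppose that $\sqrt{\lambda_A}$ is $j$-dyadic. If the record of $A$ has the Poisson law given $\xi$, then $\xi$ together with this record is $j$-regular.*

*Proof.* Fix a polynomial $P$ in $\xi$ and the record, and fix $\epsilon>0$. Write $\lambda=\lambda_A$ and
$$W=\lambda^{-1/2}\big\{(N_A,\tilde S_A)-\lambda\,\mathbb E(1,\phi(V))\big\}.$$
The conditional law of $W$ depends only on $\lambda$, and it tends to a non-singular Gaussian law as $\lambda\to\infty$. When $A$ is heavy,
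$$P=\sum_\nu c_\nu(\xi)\,\lambda^{|\nu|/2}\,W^\nu,$$
where the $c_\nu$ are piecewise rational. The largest absolute coefficient in this expansion is $j$-dyadic. By Lemma C.3, there is $K$ such that the following holds with conditional probability at least $1-\epsilon$ whenever $\lambda\ge K$: the cell is heavy, and $|P|$ is within a factor $K$ of that coefficient.

When $\lambda<K$, we have $N_A\le K/\epsilon$ with conditional probability at least $1-\epsilon$. Condition on one of these finitely many counts. Let $W'$ be $\tilde S_A$ if $A$ is heavy, and the list of points $\Psi_A^{-1}X_i$ if $A$ is light. Unless it is empty, $W'$ has a density that depends only on the count. Now $P$ is a polynomial in $W'$ with coefficients piecewise rational in $\xi$. Lemma C.3, applied to a constant sequence of laws, again compares $|P|$ with its largest coefficient.

So, with probability at least $1-2\epsilon$, $|P|$ is within a constant factor of a $j$-dyadic sequence. Since $\epsilon$ is arbitrary, $P$ is $j$-dyadic. ∎

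The records in the tree are not independent, because the moments of the children must sum to those of the parent. We handle this through a ratio of densities of sums, as in classical conditional limit theorems (Diaconis and Freedman, 1988).

**Proposition C.5.** *Under $\mathbb P_0$, for each $0\le\ell\le L$:*

*(i) $\xi_\ell$ is $(\ell+1)$-regular;*

*(ii) the maximum of $1/\theta_A$ over heavy cells at level $\ell$, and the maximum of $\lambda_A$ over light cells at level $\ell$, are $O_P(1)$.*

*Proof.* **Level zero.** With probability tending to one, all cells are heavy. Omit one count, which is determined by $n$ and the others. Centre the remaining coordinates of the records and divide by $\sqrt n$, obtaining $W_n$. By the central limit theorem, $(X_{n+1},W_n)$ converges to the product of a uniform law and a Gaussian law. The latter is non-singular: no non-trivial combination of the coordinates of the functions $1_A\phi$ and all but one of the indicators $1_A$ is almost everywhere constant.

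A polynomial in $\xi_0$ is a polynomial in $(X_{n+1},W_n)$. Each of its coefficients is a power of $\sqrt n$ times a polynomial in $n$, and so is $1$-dyadic. Lemma C.3 gives (i). Since $N_A=\lambda_A+O_P(\sqrt n)$ and $\lambda_A\asymp n$, Stirling's formula gives $1/\theta_A'=O_P(1)$. Together with (3), this gives (ii).

**Inductive step.** Assume the claims at level $\ell<L$. For each heavy cell $A$ at that level, let its *principal child* $A'$ be the first child with the largest count. Since $N_{A'}\ge N_A/r$, this child is heavy and $\bar q(N_{A'})\le C\bar q(N_A)$. The vector $\xi_{\ell+1}$ is a piecewise rational function of $\xi_\ell$, the indices of the principal children and the records of the other children.

In Lemma C.1 at level $\ell+1$, replace the record of each $A'$ by that of its parent. Given the other records this is a translation, so it preserves the reference measure. Now divide by the density at level $\ell$. The conditional density of the principal indices and the non-principal records, given $\xi_\ell$, is
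$$\prod_{A}\frac{q_{A'}}{q_A}\ \prod_{B\text{ non-principal}}q_B$$
on the configurations that can occur, and zero elsewhere.

Define a second law $\mathbb Q$ as follows. Draw $\xi_\ell$ from $\mathbb P_0$, choose the principal indices uniformly, and draw the non-principal records independently from their Poisson laws. The number of cells is bounded, so Lemma B.3(a) gives
$$\frac{d\mathbb P_0}{d\mathbb Q}\le C\prod_A\frac{\theta_{A'}}{\theta_A}\le C'\prod_A\frac1{\theta_A}=O_P(1)\tag{4}$$
wherever the left-hand side is positive. Thus any sequence that is tight under $\mathbb Q$ is tight under $\mathbb P_0$.

For every child $B$, the quantity $\lambda_B$ is piecewise rational in $\xi_\ell$, so $\sqrt{\lambda_B}$ is $(\ell+2)$-dyadic. Appending the principal indices to $\xi_\ell$ preserves regularity, as they take finitely many values. Under $\mathbb Q$, append the non-principal records one at a time, using Lemma C.4 with $j=\ell+2$ and appending zeros for absent children. The resulting vector is $(\ell+2)$-regular under $\mathbb Q$, and hence under $\mathbb P_0$. This proves (i).

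For non-principal children, (ii) holds under $\mathbb Q$. This follows from Lemma B.3(c), and from the fact that a Poisson variable with large mean is unlikely to fall below a fixed threshold. It transfers to $\mathbb P_0$ by (4). For principal children, the first inequality in (4) gives
$$\mathbb P_0\big(\theta_{A'}\le\delta\text{ for some }A'\mid\xi_\ell\big)\le C\delta\prod_A\theta_A^{-1}.$$
This completes (ii). ∎

## D. Proofs of Main Results

*Proof of Theorem 3.1.* The risk is at most $4M^2$, so it suffices to treat large $n$. Put $\tau=(\gamma_*\wedge\rho_*)/(8d)$. Let $\gamma\in2^{-k}\mathbb Z$ satisfy $|\gamma-\gamma_*|\le\tau$, so that $\gamma\in(0,1)$. We construct a transformer with at most $k+L_2$ blocks, where $L_2$ depends only on $d$ and $\alpha$, such that
$$\mathcal R_n(f)\le C\big(n^{-2\alpha\gamma}+n^{-1+d\gamma}\big).\tag{5}$$
The theorem follows from (5). Fix $k_0$ with $2^{-k_0}\le\tau$, set $L_0=L_2+k_0$ and $k=L-L_2$, and take $\gamma$ nearest to $\gamma_*$. Then $|\gamma-\gamma_*|\le\tau\wedge\Delta_{L-L_0}$.

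**The bandwidth.** Apply Lemma A.4 with $t=1-\gamma$ and the least odd $R\ge192/\tau$. Then
$$\mathbb P(|\zeta|>z)\le Ce^{-8z/\tau}\qquad\text{for }0\le z\le(\tau/8)\log n.\tag{6}$$
In particular, $|\zeta|\le(\tau/8)\log n$ with probability $1-O(1/n)$. On this event, $\bar S^4=n^{1-\gamma/2}e^{4\zeta}$ lies in $[n^\tau,n^{1-\tau}]$. If the event of Lemma A.3 also holds, then
$$\hat a:=H(\bar S^4)^2\asymp n^\gamma e^{-8\zeta},\qquad\hat a\in[n^{\gamma_*-3\tau},n^{\gamma_*+3\tau}].$$

**The kernel.** Like Ching et al. (2026), we broadcast the query and use $\ell_1$ tents, which two FFN layers compute exactly. Let $\mathcal K$ be a finite linear combination of the functions $u\mapsto(1/4-\|u-z\|_1)_+$, $z\in[1/4,3/4]^d$, such that
$$\int\mathcal K=1,\qquad\int\mathcal K(u)u^\nu\,du=0\quad(1\le|\nu|\le\underline\alpha).$$
Such a combination exists by duality. Convolution with a tent preserves the leading terms of a polynomial up to a positive factor, so no non-zero polynomial is orthogonal to all these tents.

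Write $x=X_{n+1}$. The transformer computes $n=\sum_i1$ and the scalars $o_j=(-1)\vee\{n(1/2-x_j)\}\wedge1$ for $j\in[d]$. Except with probability $O(1/n)$, these are all $\pm1$, and we condition on such an $x$. Put $\mathcal K_a(v)=\mathcal K\big((a\,o_j(v_j-x_j))_{j\in[d]}\big)$. For $a\ge2$, its support lies in $[0,1]^d$. The transformer outputs
$$\Big\{\sum_i\mathcal K_{\hat a}(X_i)Y_i\Big\}\operatorname{Inv}\Big(\sum_i\mathcal K_{\hat a}(X_i)\Big)$$
by adding this scalar to column $d+1$. Lemmas A.1, A.3 and A.4 give the claimed depth.

**The risk.** We have $\mathbb E\mathcal K_a(X_1)=a^{-d}\{f_X(x)+O(1/a)\}$. The function $\{m-m(x)\}f_X$ lies in a fixed $\alpha$-Hölder ball and vanishes at $x$. Taylor's theorem and the moment conditions therefore give
$$\mathbb E\big[\mathcal K_a(X_1)\{m(X_1)-m(x)\}\big]=O(a^{-d-\alpha}).$$
Apply Lemma A.2 with $s=d$ and $b\in\{0,\alpha\wedge1\}$. With probability $1-O(1/n)$, uniformly over $a\in[n^{\gamma_*-3\tau},n^{\gamma_*+3\tau}]$,
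$$\sum_i\mathcal K_a(X_i)\asymp na^{-d},\qquad\sum_i\mathcal K_a(X_i)^2\le Cna^{-d},$$
$$\Big|\sum_i\mathcal K_a(X_i)\{m(X_i)-m(x)\}\Big|\le C\big(na^{-d-\alpha}+\sqrt{na^{-d}}\big).$$
In the last bound, $a^{-(\alpha\wedge1)}$ has absorbed $\sqrt{\log n}$. By the choice of $\tau$, the first sum lies in $[n^\tau,n^{1-\tau}]$, so Lemma A.3 applies to it.

The intersection $\mathcal E$ of all these events is determined by the covariates and has probability $1-O(1/n)$. Given the covariates, the errors are independent, centred and bounded by one. On $\mathcal E$, the conditional mean squared error is thus at most
$$C\big(\hat a^{-2\alpha}+\hat a^d/n\big)\le C'\big(n^{-2\alpha\gamma}+n^{-1+d\gamma}\big)e^{8(2\alpha+d)|\zeta|}.$$
Since $1/\tau>2\alpha+d$, inequality (6) gives $\mathbb E[e^{8(2\alpha+d)|\zeta|}1_{\mathcal E}]\le C$. The complement of $\mathcal E$ contributes $O(1/n)$ to the risk. This proves (5). ∎

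*Proof of Theorem 3.2.* Put
$$\omega=\gamma_*-\frac{\Delta_L}{2\alpha+d+1}+\frac{\epsilon}{2\alpha},\qquad w=1/\lceil n^\omega\rceil .$$
Since $\Delta_L\le\gamma_*$, we have $\omega>0$. We must show that $\mathcal R_n(f)=\Omega(w^{2\alpha})$. First observe that
$$1-(2\alpha+d)\omega<\operatorname{dist}(\omega,2^{-L}\mathbb Z).\tag{7}$$
If $\omega>\gamma_*$, the left-hand side is negative. Otherwise, with $u=\gamma_*-\omega$, it equals $(2\alpha+d)u<\Delta_L-u$, and (7) follows from the triangle inequality.

**The alternatives.** Let $\chi\ne0$ be smooth, compactly supported in $(0,1)^d$, and orthogonal to all polynomials of degree at most two. A third derivative of a bump function will do. Partition $[0,1]^d$ into cubes $Q$ of side $w$, with lower corners $x_Q$. Set
$$m_\beta(x)=\kappa w^\alpha\sum_Q\beta_Q\,\chi\big((x-x_Q)/w\big),$$
where the $\beta_Q$ are independent uniform signs. For a small constant $\kappa>0$, every $m_\beta$ lies in $\mathcal H(d,\alpha,M)$ and is bounded by $1/16$.

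Draw the prompt from $\mathbb P_0$, independently of $\beta$. By Lemma C.1, the likelihood ratio of $\xi_L$ under $\mathbb P_{m_\beta}$ relative to $\mathbb P_0$ is
$$\Lambda=\prod_{\text{leaves }A}q_A^{m_\beta}/q_A .$$
The number of factors is bounded. We show that each is $1+o_P(1)$.

**Light leaves.** Here $N_A$ is bounded, and $\lambda_A=O_P(1)$ by Proposition C.5. Since $\|m_\beta\|_\infty\to0$, the claim follows from (2).

**Heavy leaves.** Let $A=T\times\{y\}$ be a heavy leaf, and define its thickness by $t_A=1/\|M_A^{-1}\|_{\max}$, using the largest absolute entry. This is piecewise rational in $\xi_{L-1}$, so it is $L$-dyadic by Proposition C.5. By (7),
$$nw^{2\alpha+d}\Big(\frac{t_A}w\wedge\frac w{t_A}\Big)=o_P(1).\tag{8}$$

The rows of $M_A^{-1}$ are the gradients of $d$ of the barycentric coordinates of $T$. Hence $T$ lies in a slab of width $t_A$, and every cube satisfies
$$|Q\cap T|\le Cw^d(1\wedge t_A/w).$$
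Let $\mathcal B$ be the set of cubes that meet the boundary of $T$. At a point of $T$ in one of these cubes, some barycentric coordinate is at most $Cw/t_A$. Therefore
$$\sum_{Q\in\mathcal B}|Q\cap T|\le C|T|(1\wedge w/t_A).$$

Define
$$b_A=\max_{|\nu|\le2}\frac2{|T|}\Big|\int_T(\Psi_A^{-1}x)^\nu\,m_\beta(x)\,dx\Big|,$$
which is the largest absolute moment of $g_A$ of degree at most two. By the choice of $\chi$, cubes outside $\mathcal B$ contribute nothing to these integrals. The signs are independent of $\xi_L$, so
$$\lambda_A\,\mathbb E(b_A^2\mid\xi_L)\le\frac{Cnw^{2\alpha}}{|T|}\sum_{Q\in\mathcal B}|Q\cap T|^2\le Cnw^{2\alpha+d}\Big(\frac{t_A}w\wedge\frac w{t_A}\Big).$$
By (8) and Markov's inequality, $\lambda_Ab_A^2=o_P(1)$. Proposition C.5(ii) and Lemma B.3(b) then give $N_Ab_A^2=o_P(1)$ and $(N_A-\lambda_A)/\sqrt{N_A}=O_P(1)$.

Since $|\bar g_A|\le b_A$, the logarithm of the ratio of the Poisson factors in (1) is
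$$(N_A-\lambda_A)\bar g_A+O(N_A\bar g_A^2)=o_P(1).$$
By Lemmas B.1 and B.3(a), the ratio of the remaining factors satisfies
$$\bigg|\frac{p_{N_A}^{\tilde g_A}(\tilde S_A)}{p_{N_A}(\tilde S_A)}-1\bigg|\le\frac{C(\sqrt{N_A}\,b_A+w^\alpha)}{\theta_A}=o_P(1).$$
We conclude that $\Lambda=1+o_P(1)$.

**Conclusion.** The query is uniform, so there is $c>0$ such that $|m_\beta(X_{n+1})|\ge cw^\alpha$ with probability at least $c$. Given the prompt, the sign of $m_\beta(X_{n+1})$ is symmetric. Hence the event
$$\mathcal E=\big\{|f(\mathcal D_n,X_{n+1})-m_\beta(X_{n+1})|\ge cw^\alpha\big\}$$
has probability at least $c/2$. This event is determined by $\xi_L$ and $\beta$. Changing measure gives
$$\mathcal R_n(f)\ge c^2w^{2\alpha}\,\mathbb E_\beta\mathbb P_{m_\beta}(\mathcal E)\ge c^2w^{2\alpha}\,\mathbb E_\beta\mathbb E_0(\Lambda1_{\mathcal E})\ge\frac{c^2w^{2\alpha}}2\Big\{\frac c2-o(1)\Big\},$$
as required. ∎

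*Proof of Corollary 3.3.* If $\gamma_*$ is dyadic, then $\Delta_{L-L_0}=0$ for large $L$, and Theorem 3.1 gives the minimax rate. Otherwise $\Delta_L>0$ for every $L$, and Theorem 3.2 with small $\epsilon$ shows that $n^{\rho_*}\mathcal R_n(f)\to\infty$ for every transformer $f$. This proves (a).

The inequalities in (b) restate the two theorems. If $\gamma_*=p/q$ is not dyadic, then $2^{-L}/q\le\Delta_L\le2^{-L}$, which gives the last claim. ∎
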